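# Sharp error estimates for elliptic control problems with gradient constraints on smooth domains

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study an elliptic optimal control problem with a pointwise bound on the gradient of the state and an $L^r$ control cost, $r\ge 2$. The domain is smooth, two- or three-dimensional and not necessarily convex, and the operator has smooth variable coefficients. The state is approximated by linear finite elements on quasi-uniform meshes. For variational discretization and for piecewise constant controls we prove the orders $h^{1/r}$ for the control in $L^r$, $h^{1/2}$ for the state in $L^2$, and $h$ for the optimal value. This removes the factor $1-d/r$ from the exponents of Günther and Hinze, with no logarithmic loss and no assumption on the active set. Planar examples on suitable quasi-uniform meshes show that none of the three orders can be improved for either method.

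**Mathematics Subject Classification (2020):** 49M25, 49N60, 65N15, 65N30

**Keywords:** Elliptic optimal control problem, gradient constraints, sharp error estimates

## 1 Introduction

Steep temperature gradients cause stresses which can damage a workpiece, so models of optimal cooling often bound the gradient of the state pointwise. The multiplier of such a constraint is a measure, and its divergence enters the adjoint equation [5]. The optimality system therefore gives very little regularity, and this has limited the convergence orders that could be proved.

Günther and Hinze [11] treat problem (1.3) below with an $L^r$ control cost, where $r$ exceeds the space dimension $d$. They use linear finite elements for the state, combined with either variational discretization [12] or piecewise constant controls. Their Theorems 2.5 and 2.7 give

$$\|y-y_h\|\le Ch^{\frac12(1-\frac dr)},\qquad \|u-u_h\|_{L^r}\le Ch^{\frac1r(1-\frac dr)}, \tag{1.1}$$

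where $\|\cdot\|$ is the $L^2$-norm. Ortner and Wollner [15] obtain estimates of this type without adjoint information, by comparing values of the cost functional. Mixed finite elements are analysed in [7] and nonsmooth polygons in [18]. The survey [8] contains a further bound for the problem without control constraints. Higher regularity and first order convergence of a $C^1$ method are known in one dimension [3]. We know of no published improvement of the exponents in (1.1) for $d=2,3$.

Our main results, Theorems 3.4 and 3.6, concern the same two methods under the same assumptions on the data. They state that

$$\|y-y_h\|\le Ch^{\frac12},\qquad \|u-u_h\|_{L^r}\le Ch^{\frac1r},\qquad |J(u)-J_h(u_h)|\le Ch. \tag{1.2}$$

For $r=4$ the exponents in (1.1) are doubled if $d=2$ and quadrupled if $d=3$. Moreover, $r>d$ is relaxed to $r\ge2$, so that the quadratic cost without control bounds is included. Theorems 4.1 and 4.2 show by planar examples that each order in (1.2) is attained on suitable meshes, for both methods and every $r\ge2$. In particular, first order convergence of the state, which was observed in [11, Section 3] for an example with an additional source term, does not hold in general.

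The main step is to average an approximation of the optimal state over distances $h^{1/2}$ along flows that are tangent to the boundary. Since the Euclidean ball is strictly convex, averaging moves the gradient away from the bound wherever the Hessian is large. The room gained in this way absorbs the finite element error.

Several tools come from earlier work. Testing with nonlinear resolvents that preserve a gradient constraint goes back to Brezis and Stampacchia [4]. We combine this with Bernstein's method, De Giorgi's iteration and a variant of Nirenberg's tangential translations. For constraints on the state itself, Casas, Mateos and Vexler [6] showed that boundedness of the optimal control leads to better error estimates. The comparison of cost values follows [15], and the localization of the Ritz projection follows Nitsche and Schatz [14].

We now formulate the problem. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a smooth bounded domain and let

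$$Aw=-\operatorname{div}(\mathsf a\nabla w)+a_0w,\qquad a(w,v)=\int_\Omega \mathsf a\nabla w\cdot\nabla v+a_0wv .$$

The coefficients are smooth on $\bar\Omega$, the matrix $\mathsf a$ is symmetric with $\mathsf a\ge c_0I$ for some $c_0>0$, and $a_0\ge0$. For $1<s<\infty$, the operator $A$ is an isomorphism from $W^{2,s}\cap W^{1,s}_0$ onto $L^s$ and from $W_0^{1,s}$ onto $W^{-1,s}$. We write $\mathcal G$ for its inverse. Given $2\le r<\infty$, $\alpha,\delta>0$ and $y_0\in L^2(\Omega)$, the problem is

$$\min_{u\in L^r(\Omega)}J(u)=\frac12\|y-y_0\|^2+\frac\alpha r\int_\Omega|u|^r\quad\text{subject to }y=\mathcal Gu,\ \ \|\nabla y\|_{L^\infty}\le\delta. \tag{1.3}$$

The admissible set is closed and convex and contains $0$. Hence there is a unique solution $u$, with state $y$.

Put $F(s)=\frac\alpha r|s|^r$, $f=F'$, $W=W^{2,r}\cap W_0^{1,r}$, and $\mathcal J(w)=J(Aw)$ for $w\in W$. We call $w\in W$ feasible if $\|\nabla w\|_{L^\infty}\le\delta$. With the adjoint state $p=-f(u)$, define

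$$\Lambda(w)=-\mathcal J'(y)w=(p,Aw)-(y-y_0,w),\qquad \mathcal E(w)=\mathcal J(w)-\mathcal J(y)+\Lambda(w-y).$$

Taylor's formula for $F$ gives

$$\mathcal E(w)\ge\frac12\|w-y\|^2+c\int_\Omega(|u|+|Aw|)^{r-2}|Aw-u|^2\ge c\|Aw-u\|_{L^r}^r. \tag{1.4}$$

We need the optimality condition only in the following form.

**Lemma 1.1.** *There is $\kappa\ge0$ with $\Lambda(y)=\kappa\delta$ and $\Lambda(w)\le\kappa\|\nabla w\|_{L^\infty}$ for all Lipschitz $w\in W$. In particular,*

$$\mathcal E(w)\le\mathcal J(w)-\mathcal J(y)+\kappa\varepsilon\qquad\text{if }\|\nabla w\|_{L^\infty}\le\delta+\varepsilon. \tag{1.5}$$

*Proof.* By convexity, a feasible $y$ is optimal if and only if $\Lambda(w)\le\Lambda(y)$ for all feasible $w$. Apply this to $0$ and to $\delta w/\|\nabla w\|_{L^\infty}$. ∎

Throughout, $0<h\le h_0$ with $h_0$ sufficiently small, the constants $c,C>0$ are independent of $h$, and $s'=s/(s-1)$.

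## 2 Regularity and smoothing of the optimal state

Fix $\phi\in C^\infty(\bar\Omega)$ with $\phi\ge\operatorname{dist}(\cdot,\partial\Omega)$ and with equality near $\partial\Omega$. Then $|w|\le\|\nabla w\|_{L^\infty}\phi$ for all $w\in W^{1,\infty}_0$, the space of Lipschitz functions vanishing on $\partial\Omega$.

If $w\in W$ and $Aw\in L^\infty$, then $w\in W^{2,s}$ for all $s<\infty$, so $w\in C^1(\bar\Omega)$. Rescaling the local $W^{2,s}$ estimates [10, Theorems 9.11 and 9.13] gives, for $x\in\bar\Omega$, $0<\rho\le1$ and $B=B_\rho(x)\cap\Omega$,

$$|\nabla w(x)|\le C\big(\rho^{-1}\|w\|_{L^\infty(B)}+\rho\|Aw\|_{L^\infty(B)}\big). \tag{2.1}$$

We begin with a maximum principle for the gradient.

**Lemma 2.1.** *There is $\lambda>0$, depending only on $\Omega$ and $A$, with the following property. Let $z\in W$, $Az\in L^\infty$, $m>0$, and $|\nabla z|\le m$ on $\partial\Omega$. Suppose that there are uniformly bounded Lipschitz functions $g_n$ such that*

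$$g_n\to(A+\lambda)z\quad\text{and}\quad\nabla z\cdot\nabla g_n\le0\qquad\text{a.e. in }\{|\nabla z|>m\}.$$

*Then $\|\nabla z\|_{L^\infty}\le m$.*

*Proof.* Suppose that $M=\|\nabla z\|_{L^\infty}>m$, and choose $m_1$ with $\max(m,M/2)<m_1<M$. Let $\gamma\ge0$ be smooth, nondecreasing and positive exactly on $(m_1^2,\infty)$. The field $\Psi=\gamma(|\nabla z|^2)\nabla z\in H^1$ has compact support in $\{|\nabla z|>m\}\subset\Omega$. Hence

$$I:=-\int_\Omega(A+\lambda)z\,\operatorname{div}\Psi=\lim_{n\to\infty}\int_\Omega\Psi\cdot\nabla g_n\le0 .$$

In the sense of distributions, $\partial_kAz=A\partial_kz+E_k$ with $|E|\le C(|D^2z|+|\nabla z|+|z|)$. Therefore

$$I=\sum_ka(\partial_kz,\Psi_k)+\int_\Omega(E+\lambda\nabla z)\cdot\Psi .$$

The contribution of $\gamma'$ to the sum is $\frac12\int\gamma'\,\mathsf a\nabla|\nabla z|^2\cdot\nabla|\nabla z|^2\ge0$. On the support of $\Psi$ we have $|z|\le CM\le2C|\nabla z|$. It follows that

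$$I\ge\int_\Omega\gamma(|\nabla z|^2)\big(c_0|D^2z|^2-C|D^2z||\nabla z|+(\lambda-C)|\nabla z|^2\big).$$

This is positive for large $\lambda$, a contradiction. ∎

Let $S=(I+h^2A)^{-1}$, with homogeneous Dirichlet conditions. This operator is symmetric, preserves order, and is a contraction in $L^s$ for $1<s\le\infty$.

**Lemma 2.2.** *For $v$ in $L^r$, $L^\infty$ and $W_0^{1,\infty}$, respectively,*

$$\|Sv\|_{W^{1,r}}\le\frac Ch\|v\|_{L^r},\qquad\|\nabla Sv\|_{L^\infty}\le\frac Ch\|v\|_{L^\infty},\qquad\|\nabla Sv\|_{L^\infty}\le(1+Ch)\|\nabla v\|_{L^\infty}.$$

*Proof.* We have $ASv=h^{-2}(v-Sv)$. The first bound follows by interpolation between $L^r$ and $W^{2,r}$, and the second from (2.1) with $\rho=h$.

For the third, let $\|\nabla v\|_{L^\infty}=1$ and $z=Sv$. Then $|z|\le S\phi=\phi-h^2SA\phi$. Both sides vanish on $\partial\Omega$, so the second bound gives $|\nabla z|\le1+Ch$ there. The function $g=(A+\lambda)z$ is Lipschitz, and

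$$h^2\nabla z\cdot\nabla g\le|\nabla z|\big(1-(1-\lambda h^2)|\nabla z|\big).$$

Lemma 2.1 applies with $g_n=g$ and $m=1+Ch$. ∎

**Lemma 2.3.** *The functions $u$ and $p$ are bounded.*

*Proof.* Put $\tilde A=A+\lambda$. Let $t>0$ and $k\ge\max(1,\delta\|\tilde A\phi\|_{L^\infty},2\lambda\delta\|\phi\|_{L^\infty})$. The constants below do not depend on $t$ or $k$. Let $z\in H_0^1$ minimize

$$\frac12a(z,z)+\frac\lambda2\|z\|^2+k\|y-z\|_{L^1}+\frac1{2t}\|y-z\|^2 .$$

With $w=(y-z)/t$, its Euler equation is

$$\tilde Az=k\tau+w,\qquad|\tau|\le1,\quad\tau w=|w|. \tag{2.2}$$

*Step 1: $z$ is feasible.* On $\{z>\delta\phi\}$ we have $w<0$, and hence $\tilde A(z-\delta\phi)\le0$. Testing with $(z-\delta\phi)^+$, and arguing in the same way for $-z$, gives $|z|\le\delta\phi$. Thus $Az$ is bounded, $w\in W$ is Lipschitz, and $|\nabla z|\le\delta$ on $\partial\Omega$.

Almost everywhere in $\{|\nabla z|>\delta\}$ we have $\nabla z\cdot\nabla w<0$. In particular $w\ne0$ a.e. in this set. Lemma 2.1 with $g_n=k\max(-1,\min(nw,1))+w$ shows that $z$ is feasible.

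*Step 2: convergence as $t\to0$.* Suppose that $\psi w\ge0$ and that $\psi$ agrees with a Lipschitz function on each of the sets $\{w>0\}$ and $\{w<0\}$. Then

$$\int_\Omega\psi Aw\ge\int_{\{w\ne0\}}\mathsf a\nabla w\cdot\nabla\psi. \tag{2.3}$$

To see this, test $Aw$ with $\psi\min(n|w|,1)$, discard the nonnegative terms and let $n\to\infty$, noting that $Aw=0$ a.e. on $\{w=0\}$.

By (2.2) we may take $\psi=f(\tilde Az)$, which gives $(f(\tilde Az),\tilde Aw)\ge0$. Since $\tilde Ay=\tilde Az+t\tilde Aw$, it follows that

$$\|w\|_{L^r}\le\|\tilde Az\|_{L^r}\le\|\tilde Ay\|_{L^r}.$$

Hence $z\to y$ and $\tilde Az\rightharpoonup\tilde Ay$ in $L^r$. By uniform convexity of $L^r$, the second convergence is strong as well.

*Step 3: a level set inequality.* Convexity and optimality give $\mathcal J'(z)(y-z)\le0$, that is, $(f(Az),Aw)\le(y_0-z,w)$. On $\{\pm w>0\}$ we have $Az=\pm k+w-\lambda z$, and $\lambda|z|\le k/2$. So $Az$ has the sign of $w$ there, and $|Az|$ is comparable to $k+|w|$. Using (2.3) with $\psi=f(Az)$, the bound $|\nabla z|\le\delta$ and Young's inequality, we obtain

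$$\int_\Omega(k+|w|)^{r-2}|\nabla w|^2\le C\int_{\{w\ne0\}}(k+|w|)^{r-2}+C\int_\Omega(1+|y_0|)|w| .$$

Set $U_t=|\tilde Az|^{r/2}$, $U=|\tilde Ay|^{r/2}$ and $l=k^{r/2}$. Then $(U_t-l)^+=(k+|w|)^{r/2}-k^{r/2}\ge|w|$, and $U_t\to U$ in $L^2$ by Step 2. Letting $t\to0$, we find that $(U-l)^+\in H_0^1$ and

$$\|\nabla(U-l)^+\|^2\le C\int_{E_l}U^2+C\int_\Omega(1+|y_0|)(U-l)^+,\qquad E_l=\{U\ge l\}.$$

*Step 4: iteration.* Let $N_l=\|(U-l)^+\|_{L^6}$. The inequalities of Sobolev and Hölder give

$$N_l^2\le C\big(l^2|E_l|+|E_l|^{2/3}N_l^2+|E_l|^{1/3}N_l\big).$$

Thus $N_l\le Cl|E_l|^{1/3}$ for large $l$. With $l_n=L(2-2^{-n})$ this implies $|E_{l_{n+1}}|\le C\,64^n|E_{l_n}|^2$. If $L$ is large, then $|E_L|$ is small enough to force $|E_{l_n}|\to0$. Hence $U\le2L$. ∎

The first smoothing step uses a diffusion which becomes weak near the boundary. Put $\omega=\phi+h$, and define $Y\in W$ and $v$ by

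$$Y+h\omega AY=y,\qquad v=AY. \tag{2.4}$$

**Lemma 2.4.** *We have*

$$|v|\le C,\qquad|\nabla v|\le C(h\omega)^{-1/2},\qquad|\nabla Y|\le\delta+Ch,\qquad\mathcal J(Y)\le\mathcal J(y)+Ch .$$

*Furthermore, $p\in H^1_{\rm loc}(\Omega)$ and $\int_\Omega\phi|\nabla p|^2<\infty$.*

*Proof.* The function $w=y-Y=h\omega v$ solves $Aw+w/(h\omega)=u$. If $h\|A\omega\|_{L^\infty}\le\frac12$, comparison with $\pm2\|u\|_{L^\infty}h\omega$ gives $|v|\le C$. Hence $|w|\le Ch\omega$ and $|Aw|\le C$.

Apply (2.1) with $\rho=(h\omega(x))^{1/2}\le\omega(x)$. Since $\omega\le C\omega(x)$ on $B_\rho(x)\cap\Omega$, we get $|\nabla w|\le C(h\omega)^{1/2}$. This proves the bound for $\nabla v$, and also $|\nabla Y|\le\delta+Ch$ on $\partial\Omega$. Differentiating (2.4) gives

$$h\omega\,\nabla Y\cdot\nabla(v+\lambda Y)\le|\nabla Y|\big(\delta+Ch-(1-\lambda h\omega)|\nabla Y|\big).$$

Lemma 2.1 now yields $|\nabla Y|\le\delta+Ch$ in $\Omega$.

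Since $v\in W_0^{1,\infty}$ and $vf'(v)\nabla v=(r-1)\nabla F(v)$, integration by parts shows

$$a(f(v),\omega v)\ge c_0\int_\Omega\omega f'(v)|\nabla v|^2-(r-1)\int_\Omega F(v)\operatorname{div}(\mathsf a\nabla\phi).$$

The last integral is bounded. By convexity,

$$\mathcal J(y)-\mathcal J(Y)\ge h\,a(f(v),\omega v)+(Y-y_0,w)\ge c_0h\int_\Omega\omega f'(v)|\nabla v|^2-Ch .$$

This proves the bound for $\mathcal J(Y)$. Together with (1.5) it also gives

$$\mathcal E(Y)+c_0h\int_\Omega\omega f'(v)|\nabla v|^2\le Ch .$$

Therefore $v\to u$ in $L^r$ as $h\to0$. As $f'(v)$ is bounded, we also have $\int\phi|\nabla f(v)|^2\le C$. The assertion about $p$ follows by weak lower semicontinuity. ∎

**Lemma 2.5.** *For all $\psi\in L^r$ we have $|\Lambda(S\psi)|\le Ch^{-2+1/r'}\|\psi\|_{L^r}$.*

*Proof.* Since $\Lambda(S\psi)=h^{-2}(p,\psi-S\psi)-(y-y_0,S\psi)$, it suffices to show that

$$|(p,\psi-S\psi)|\le Ch^{1/r'}\|\psi\|_{L^r}.$$

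Let $\tilde p=\min(1,(\phi/h-1)^+)\,p$. Boundedness of $p$ gives $\|p-\tilde p\|_{L^{r'}}\le Ch^{1/r'}$. Define $s\in(2,\infty]$ by $\frac1s=\frac12-\frac1r$. Lemma 2.4 and Hölder's inequality give

$$\|\tilde p\|_{W^{1,r'}}\le Ch^{-1/r}+\|\phi^{1/2}\nabla p\|\,\|\phi^{-1/2}\|_{L^s(\{\phi>h\})}\le Ch^{-1/r}.$$

By Lemma 2.2, $|(\tilde p,\psi-S\psi)|=h^2|a(\tilde p,S\psi)|\le Ch^{1/r'}\|\psi\|_{L^r}$. The term with $p-\tilde p$ satisfies the same bound because $S$ is a contraction. ∎

We come to the second smoothing step. Fix $q=\max(r,4d)$, and write $O_q(\varepsilon)$ for a function whose $L^q$-norm is at most $C\varepsilon$.

**Lemma 2.6.** *There are $z\in W^{2,q}\cap W_0^{1,q}$ and a function $\sigma\ge0$, both depending on $h$, such that $\|z\|_{W^{2,q}}+\|\sigma\|_{C^{0,3/4}}\le C$ and*

(a) $|\nabla z|\le\delta+Ch-c\sigma^2$;

(b) $Az=\bar v+O_q(h^{1/2})$, *where* $|\bar v|\le C$ *and* $|\nabla\bar v|\le C(h\omega)^{-1/2}$;

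(c) $|D^2z|\le C(1+h^{-1/2}\sigma)+O_q(h^{1/2})$;

(d) $\mathcal J(z)\le\mathcal J(y)+Ch$ *and* $\mathcal E(z)\le Ch$.

*Proof.* Let $\ell=h^{1/2}$ and $P=I-\nabla\phi\otimes\nabla\phi$. For $\xi\in\mathbb R^d$ the vector field $P\xi$ is tangent to $\partial\Omega$. Its time-one map $\Phi_\xi$ is therefore a diffeomorphism of $\bar\Omega$. It is smooth in $(x,\xi)$, and

$$\Phi_0=\mathrm{id},\qquad\Phi_\xi^{-1}=\Phi_{-\xi},\qquad\partial_\xi\Phi_\xi|_{\xi=0}=P .$$

Choose an even $\eta\in C_c^\infty(B_1(0))$ with $\int\eta^2=1$. Let $\mathbb E$ denote the average over $\xi$ with density $K(\xi)=\ell^{-d}\eta(\xi/\ell)^2$. Terms linear in $\xi$ have average zero. With $Y$ and $v$ from (2.4), put $v_\xi=v\circ\Phi_\xi$, $g_\xi=(\nabla Y)\circ\Phi_\xi$ and

$$z=\mathbb E[Y\circ\Phi_\xi],\qquad\bar v=\mathbb Ev_\xi,\qquad\bar g=\mathbb Eg_\xi,\qquad\sigma=(\mathbb E|g_\xi-\bar g|^2)^{1/2}.$$

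By Lemma 2.4, $Y$ is bounded in $W^{2,q}\subset C^{1,3/4}$ uniformly in $h$. This gives the stated bounds for $z$ and $\sigma$.

(a) Write $D\Phi_\xi^T=I+L_\xi+O(h)$ with $L_\xi$ linear in $\xi$. Then

$$\nabla z=\bar g+\mathbb E[L_\xi(g_\xi-\bar g)]+O(h),$$

so $|\nabla z|\le|\bar g|+C\ell\sigma+Ch$. From $|\bar g|^2+\sigma^2=\mathbb E|g_\xi|^2\le(\delta+Ch)^2$ we get $|\bar g|\le\delta+Ch-c\sigma^2$. Young's inequality proves (a).

(b) By the chain rule, $A(Y\circ\Phi_\xi)=(v+B_\xi Y)\circ\Phi_\xi$. Here $B_\xi$ is a second order operator with coefficients smooth in $(x,\xi)$, and $B_0=0$. Hence $B_\xi Y=b_\xi+O_q(h)$, where $b_\xi=O_q(\ell)$ is linear in $\xi$. We obtain

$$Az=\bar v+e,\qquad e=\mathbb E[b_\xi\circ\Phi_\xi]+O_q(h)=O_q(\ell). \tag{2.5}$$

The bounds for $\bar v$ follow from Lemma 2.4, because $\omega\circ\Phi_\xi\ge c\,\omega$.

(c) Let $H=\mathbb E[(D^2Y)\circ\Phi_\xi]$. We have $D\Phi_\xi=I+O(\ell)$, $D^2\Phi_\xi=O(\ell)$ and $\partial_\xi\Phi_\xi=P+O(\ell)$. Consequently

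$$D^2z=H+O_q(\ell),\qquad HP=\mathbb E[\partial_\xi g_\xi]+O_q(\ell).$$

Integration by parts in $\xi$ and the Cauchy–Schwarz inequality give

$$|\mathbb E[\partial_\xi g_\xi]|=\Big|\int(g_\xi-\bar g)\otimes\nabla K\,d\xi\Big|\le C\sigma/\ell .$$

Every symmetric matrix $M$ satisfies $|M|\le C(|MP|+|\mathsf a:M|)$. Indeed, in an orthonormal basis whose first $d-1$ vectors are orthogonal to $\nabla\phi$, all entries except $M_{dd}$ are bounded by $|MP|$. The remaining entry is controlled because $\mathsf a_{dd}\ge c_0$. We apply this to $M=D^2z$. Since $|\mathsf a:D^2z|\le|Az|+C$, assertion (c) follows from (b).

(d) Consider the gain in Jensen's inequality,

$$\Gamma=\mathbb E\int_\Omega\big(F(v_\xi)-F(\bar v)\big)=\mathbb E\int_\Omega\big(F(v_\xi)-F(\bar v)-f(\bar v)(v_\xi-\bar v)\big).$$

As $v$ is bounded, $\Gamma\ge c\,\mathbb E\|f(v_\xi)-f(\bar v)\|^2$. The Jacobian of $\Phi_{-\xi}$ equals $1$ plus a term linear in $\xi$ plus $O(h)$. A change of variables therefore gives

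$$\int_\Omega F(\bar v)=\int_\Omega F(v)-\Gamma+O(h),\qquad\mathbb E\int_\Omega f(v_\xi)\,(b_\xi\circ\Phi_\xi)=O(h).$$

The second identity and (2.5) imply $(f(\bar v),e)\le C\ell\,\Gamma^{1/2}+Ch$. By Taylor's formula,

$$\begin{aligned}\int_\Omega F(Az)&\le\int_\Omega F(\bar v)+(f(\bar v),e)+C\big(\|e\|^2+\|e\|_{L^r}^r\big)\\&\le\int_\Omega F(v)-\Gamma+C\ell\,\Gamma^{1/2}+Ch\ \le\int_\Omega F(v)+Ch .\end{aligned}$$

Expanding $\xi\mapsto Y\circ\Phi_\xi\in L^2$ to second order shows $\|z-Y\|\le Ch$. Hence $\mathcal J(z)\le\mathcal J(Y)+Ch\le\mathcal J(y)+Ch$. The bound for $\mathcal E(z)$ follows from (a) and (1.5). ∎

## 3 Finite element discretization

We work in the setting of [11]. Let $\mathcal T_h$ be quasi-uniform triangulations of mesh size $h$ which cover $\bar\Omega$ exactly, with curved elements at the boundary [1]. The space $X_{h0}\subset H_0^1$ consists of the continuous functions that are linear on each element, in the reference coordinates if the element is curved. Let $I_h$ be the nodal interpolant, $R_h$ the Ritz projection for $a(\cdot,\cdot)$, and $\mathcal G_h=R_h\mathcal G$.

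Besides the usual interpolation and inverse estimates, we use three standard properties of these spaces. The first two are

$$\|R_hw\|_{W^{1,s}}\le C\|w\|_{W^{1,s}},\qquad1<s\le\infty, \tag{3.1}$$

$$\|w-R_hw\|_{L^s}+h\|w-R_hw\|_{W^{1,s}}\le Ch^2\|w\|_{W^{2,s}},\qquad2\le s<\infty, \tag{3.2}$$

for $w$ vanishing on $\partial\Omega$. The case $s=\infty$ of (3.1) is the stability estimate also used in [11, (2.8)]; see [16], [2, Chapter 8] and, for curved boundaries, [9]. The other cases and (3.2) follow from it by interpolation and duality.

The third property is superapproximation. If $\rho\le1$ and $\eta$ is smooth with $|D^j\eta|\le C\rho^{-j}$ for $j\le2$, then all $\chi\in X_{h0}$ satisfy

$$\|\eta\chi-I_h(\eta\chi)\|_{W^{1,s}(T)}\le Ch\big(\rho^{-1}\|\chi\|_{W^{1,s}(T)}+\rho^{-2}\|\chi\|_{L^s(T)}\big),\qquad1\le s\le\infty. \tag{3.3}$$

The variational discretization of (1.3) is

$$\min_{u_h\in L^r(\Omega)}J_h(u_h)=\frac12\|y_h-y_0\|^2+\int_\Omega F(u_h)\quad\text{subject to }y_h=\mathcal G_hu_h,\ \ \|\nabla y_h\|_{L^\infty}\le\delta. \tag{3.4}$$

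It has a unique solution. If a control $w$ satisfies $\|\nabla\mathcal G_hw\|_{L^\infty}\le\delta+\varepsilon$ with $0\le\varepsilon\le1$, then $\frac\delta{\delta+\varepsilon}w$ is admissible, and

$$J_h\Big(\frac\delta{\delta+\varepsilon}w\Big)\le J_h(w)+C\varepsilon, \tag{3.5}$$

where $C$ depends only on $\Omega$, $\delta$ and $\|y_0\|$.

**Lemma 3.1.** *Let $w\in W^{2,q}\cap W_0^{1,q}$, $x\in\bar\Omega$ and $\rho=h^{3/4}$. Then*

$$\|\nabla(w-R_hw)\|_{L^\infty(B_{\rho/2}(x)\cap\Omega)}\le Ch^{1-d/q}\max_{T\cap B_\rho(x)\ne\emptyset}\|w\|_{W^{2,q}(T)}+Ch\|w\|_{W^{2,q}} .$$

*Proof.* Assume $\|w\|_{W^{2,q}}=1$. Put $e=w-R_hw$ and $e_h=I_hw-R_hw$. Let $\eta\in C_c^\infty(B_\rho(x))$ be a cutoff function as in (3.3) with $\eta=1$ on $B_{\rho/2}(x)$. We estimate $\eta e-R_h(\eta e)$ and $R_h(\eta e)$ separately.

Since $d/q\le\frac14$, (3.2) and inverse estimates give $\|e_h\|_{L^\infty}+h\|\nabla e_h\|_{L^\infty}\le Ch^{7/4}$. By (3.1) and (3.3),

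$$\|\eta e-R_h(\eta e)\|_{W^{1,\infty}}\le C\|\eta e-I_h(\eta e_h)\|_{W^{1,\infty}}\le C\|\eta(w-I_hw)\|_{W^{1,\infty}}+Ch .$$

Local interpolation estimates bound this by the asserted right-hand side.

For $\chi\in X_{h0}$, Galerkin orthogonality and integration by parts give

$$a(\eta e,\chi)=a\big(e,\eta\chi-I_h(\eta\chi)\big)+\int_\Omega e\,\big(\mathsf a\nabla\eta\cdot\nabla\chi+\operatorname{div}(\chi\,\mathsf a\nabla\eta)\big).$$

As $q'<d$, the inequalities of Hölder and Sobolev yield $\|\chi\|_{L^{q'}(B_{2\rho}(x)\cap\Omega)}\le C\rho\|\chi\|_{W^{1,q'}}$. With (3.2) and (3.3) we obtain

$$|a(\eta e,\chi)|\le Ch^2\rho^{-1}\|\chi\|_{W^{1,q'}} .$$

For $\varphi\in W_0^{1,q'}$ we have $a(R_h(\eta e),\varphi)=a(\eta e,R_h\varphi)$. Hence (3.1) and the $W^{1,q}$ estimate for $A$ give $\|R_h(\eta e)\|_{W^{1,q}}\le Ch^{5/4}$. An inverse estimate yields $\|R_h(\eta e)\|_{W^{1,\infty}}\le Ch$. ∎

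From now on $z$ denotes the function from Lemma 2.6.

**Lemma 3.2.** *Almost everywhere in $\Omega$,*

$$|\nabla z|+|\nabla(z-R_hz)|\le\delta+Ch .$$

*Proof.* Let $\rho=h^{3/4}$. On an element $T$ meeting $B_\rho(x)$ we have $\sigma\le\sigma(x)+C\rho^{3/4}\le\sigma(x)+Ch^{1/2}$. Lemma 2.6(c) gives

$$h^{-d/q}\|z\|_{W^{2,q}(T)}\le C\big(1+h^{-1/2}\sigma(x)\big)+Ch^{1/2-d/q}.$$

By Lemma 3.1, $|\nabla(z-R_hz)|\le Ch+Ch^{1/2}\sigma$. Add Lemma 2.6(a) and use $Ch^{1/2}\sigma-c\sigma^2\le C'h$. ∎

Thus both $R_hz$ and its reflection $2z-R_hz$ satisfy the constraint up to $O(h)$. The first gives an upper bound for the discrete optimal value. The second gives the following lower bound.

**Lemma 3.3.** *Let $u_h$ be any admissible control for (3.4) with $J_h(u_h)\le J(u)+1$, and let $y^h=\mathcal Gu_h$. Then $\|y^h-y_h\|\le Ch^2$ and*

$$\tfrac12\,\mathcal E(y^h)\le J_h(u_h)-J(u)+Ch .$$

*Proof.* The hypothesis bounds $\|u_h\|_{L^r}$. Hence (3.2) gives $\|y^h-y_h\|\le Ch^2$ and $|\mathcal J(y^h)-J_h(u_h)|\le Ch^2$.

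Put $\zeta=y_h+2z-R_hz$. Lemma 3.2 shows $|\nabla\zeta|\le2\delta+Ch$, and

$$y^h+z=\zeta+(\mathcal G-\mathcal G_h)(u_h-Az).$$

Since $w=Sw+h^2SAw$ for $w\in W$, we can write

$$y^h+z=(S\zeta+2h^2Su)+S\psi,\qquad\psi=(\mathcal G-\mathcal G_h)(u_h-Az)+h^2(u_h+Az-2u).$$

By Lemmas 2.2 and 2.3, the gradient of $S\zeta+2h^2Su$ is bounded by $2\delta+Ch$. By (1.4) and Lemma 2.6(d), $\|Az-u\|_{L^r}\le Ch^{1/r}$. Thus (3.2) gives

$$\|\psi\|_{L^r}\le Ch^2\big(\|u_h-u\|_{L^r}+h^{1/r}\big).$$

Lemmas 1.1 and 2.5 now yield

$$\Lambda(y^h+z)\le2\Lambda(y)+Ch+Ch^{1/r'}\|u_h-u\|_{L^r}.$$

Furthermore $\Lambda(y-z)=\mathcal J(z)-\mathcal J(y)-\mathcal E(z)\le Ch$. With (1.4) and Young's inequality we conclude that

$$\Lambda(y^h-y)\le Ch+Ch^{1/r'}\mathcal E(y^h)^{1/r}\le Ch+\tfrac12\mathcal E(y^h).$$

Inserting this into the definition of $\mathcal E(y^h)$ completes the proof. ∎

**Theorem 3.4.** *Let the data be as in Section 1, with $d\in\{2,3\}$ and $r\ge2$. Let $u$ solve (1.3) and let $u_h$ solve (3.4). Then, for $0<h\le h_0$,*

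$$|J(u)-J_h(u_h)|+\|y-y_h\|^2+\int_\Omega(|u|+|u_h|)^{r-2}|u-u_h|^2\le Ch. \tag{3.6}$$

*In particular, $\|y-y_h\|\le Ch^{1/2}$ and $\|u-u_h\|_{L^r}\le Ch^{1/r}$.*

*Proof.* The control $Az$ has the discrete state $R_hz$. Lemma 3.2, (3.5), (3.2) and Lemma 2.6(d) give

$$J_h(u_h)\le J_h(Az)+Ch\le\mathcal J(z)+Ch\le J(u)+Ch .$$

Lemma 3.3 then shows that $\mathcal E(y^h)\le Ch$ and $J_h(u_h)\ge J(u)-Ch$. The result follows from (1.4). ∎

By (3.6), the control also converges with order $h^{1/2}$ in $L^2(\{|u|\ge\varepsilon\})$ for each fixed $\varepsilon>0$.

**Piecewise constant controls.** Let $U_h$ be the space of functions that are constant on each element, and let $Q_h$ be the $L^2$-projection onto $U_h$. The second discrete problem is

$$\min_{u_h\in U_h}J_h(u_h)\quad\text{subject to }y_h=\mathcal G_hu_h,\ \ \|\nabla y_h\|_{L^\infty}\le\delta. \tag{3.7}$$

It also has a unique solution. Lemma 3.3 covers its admissible controls, so only the upper bound needs a new argument.

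**Lemma 3.5.** *We have $\|\mathcal G_h(Az-Q_hAz)\|_{W^{1,\infty}}\le Ch$.*

*Proof.* The Green function of $A$ satisfies $|\nabla_xG(x,\xi)|\le C|x-\xi|^{1-d}$ and $|\nabla_\xi\nabla_xG(x,\xi)|\le C|x-\xi|^{-d}$; see [13]. Suppose that $g$ has mean zero on each element. On every element at distance at least $Ch$ from $x$ we may subtract a constant from $\nabla_xG(x,\cdot)$. This gives

$$|\nabla\mathcal Gg(x)|\le C\int_\Omega\frac{h\,|g(\xi)|}{|x-\xi|^{d-1}(h+|x-\xi|)}\,d\xi. \tag{3.8}$$

By Hölder's inequality,

$$\|\nabla\mathcal Gg\|_{L^\infty}\le Ch^{1-d/s}\|g\|_{L^s},\qquad d<s<\infty. \tag{3.9}$$

Write $Az=\bar v+e$ as in (2.5). For $g=e-Q_he$, estimate (3.9) gives the bound $Ch^{3/2-d/q}\le Ch$.

For $g=\bar v-Q_h\bar v$, Lemma 2.6(b) gives $|g|\le C(h/\omega)^{1/2}\le C$, since the values of $\omega$ on an element are comparable. The ball $|x-\xi|\le h$ therefore contributes at most $Ch$ to (3.8). Flattening the boundary shows that $\int_{B_R(x)\cap\Omega}\phi^{-1/2}\le CR^{d-1/2}$. Hence the shell $2^jh<|x-\xi|\le2^{j+1}h$ contributes at most $Ch\,2^{-j/2}$. Sum over $j\ge0$ and apply (3.1). ∎

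**Theorem 3.6.** *Under the same assumptions on the data, all estimates of Theorem 3.4 hold for the solution of (3.7).*

*Proof.* Let $w=Q_hAz$. Lemmas 3.2 and 3.5 and (3.2) give $\|\nabla\mathcal G_hw\|_{L^\infty}\le\delta+Ch$ and $\|\mathcal G_hw-z\|\le Ch$. By Jensen's inequality, $\int F(w)\le\int F(Az)$. Thus (3.5) yields $J_h(u_h)\le\mathcal J(z)+Ch\le J(u)+Ch$. We conclude with Lemma 3.3 as before. ∎

## 4 Two examples in which the error bounds are attained

In this section $A=-\Delta$ and $\delta=1$, while $\alpha>0$ and $r\ge2$ are arbitrary.

**The control.** In the first example the optimal control does not vanish on the boundary, and the discrete controls develop a boundary layer.

**Theorem 4.1.** *For $d\in\{2,3\}$ there are a domain $\Omega=\{1<|x|<R\}$ and a target $y_0\in C^0(\bar\Omega)$ such that $\|u-u_h\|_{L^r}\ge ch^{1/r}$ for small $h$ in each of the following cases:*

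(i) *$u_h$ solves (3.4), on any family of meshes as in Section 3;*

(ii) *$d=2$, $u_h$ solves (3.7), and a fixed positive fraction of the vertices on $|x|=1$ belong to exactly three triangles.*

The condition in (ii) holds for polar grids whose cells are cut by diagonals of the same orientation.

*Proof.* Let $\chi_1$ be smooth with $0\le\chi_1\le1$, $\chi_1(1)=1$, and $\chi_1(s)=0$ for $s\ge2$. Put $\beta=1$ if $d=2$ and $\beta=\frac52$ if $d=3$. Choose $\chi_2\in C_c^\infty(2,3)$ such that

$$m(s)=1+\int_1^s\big(\tfrac15\chi_1^2-\chi_2^2\big)$$

equals $-\beta$ for $s\ge3$. Define the radial function $y(s)=\int_1^sm(t)t^{1-d}dt$, where $s=|x|$. Then $|y'|\le1=y'(1)$.

We have $1\le m\le\frac65$ on $[1,2]$ and $-\beta\le m\le\frac65$ on $[2,3]$. These bounds give $y(3)>0$ and $y(s)<0$ for large $s$. Let $R>3$ be the zero of $y$. The control $u=-\Delta y=-m's^{1-d}$ equals $-\frac15$ at $s=1$ and vanishes near $s=R$. Moreover $p=-f(u)\in C^2(\bar\Omega)$, because $|\chi_i|^{2(r-1)}\in C^2$.

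With $y_0=y+\Delta p$, Green's formula gives

$$\Lambda(w)=f(\tfrac15)\int_{|x|=1}\partial_sw .$$

Among feasible functions this is maximized by $y$. So $y$ is the optimal state.

(i) Adding a function orthogonal to $X_{h0}$ to the control does not change the discrete state. Optimality therefore implies $f(u_h)\in X_{h0}$. We claim that $\int_T|u-u_h|^r\ge c|T|$ for every element with a vertex on $|x|=1$. Otherwise, along a sequence $h\to0$, the pull-backs of $f(u_h)$ to the reference element would converge in $L^{r'}$ to the nonzero constant $f(-\frac15)$. This is impossible for affine functions that vanish at a vertex. The elements in question have total measure at least $ch$, which proves (i).

(ii) The same argument within $U_h$ gives $f(u_h)=Q_h\chi$ for some $\chi\in X_{h0}$. Consider a boundary vertex with three triangles, and let $m_1,m_2,m_3$ be the means of $\chi$ on them, in consecutive order. Since $\chi$ vanishes at boundary vertices,

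$$m_2=(1+O(h))m_1+(1+O(h))m_3 .$$

The three means cannot all be close to $f(-\frac15)$. Hence $|u-u_h|\ge c$ on one of the three triangles. Summation over the at least $c/h$ such vertices proves (ii). ∎

**The state and the optimal value.** In the second example the active set is a line segment. We show that rotating a suitable mesh through an angle of order $h^{1/2}$ changes the discrete optimal value by an amount of order $h$. This forces a state error of order $h^{1/2}$.

**Theorem 4.2.** *There are a disc $\Omega\subset\mathbb R^2$ and a Lipschitz target $y_0$ with the following property. For each of the problems (3.4) and (3.7) there is a quasi-uniform family of meshes on which $J_h(u_h)-J(u)\ge ch$, and one on which $\|y-y_h\|\ge ch^{1/2}$, for all small $h$.*

*Proof. Step 1: the data.* Let $\Sigma=\{0\}\times[2,3]$. Choose $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi>0$ and $\varphi'=1$ on $[2,3]$, and with $|\varphi'|<1$ elsewhere. Choose $\psi\in C_c^\infty(\mathbb R)$ with $\psi(s)=1-s^2$ near $0$ and $0\le\psi(s)<1$ for $s\ne0$. Put $y=\varphi(x_2)\psi(x_1/L)$ and $u=-\Delta y$. Let $\Omega$ be a disc centred at $0$ which contains the support of $y$ and the rectangle $Q=[-2,2]\times[0,5]$. Since $\psi'^2\le C(1-\psi^2)$, for large $L$ we have

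$$|\nabla y|\le1-cx_1^2\ \text{ in }\bar\Omega,\qquad|\nabla y|<1\ \text{ in }\bar\Omega\setminus\Sigma,\qquad\partial_2y=1\ \text{ and }\ u>0\ \text{ on }\Sigma. \tag{4.1}$$

We modify $y$ twice. The first modification makes $f(u)$ smooth at the zeros of $u$. Let $\tilde f$ be smooth, odd and increasing, with $\tilde f=f$ outside $(-\eta,\eta)$, and put $w=\mathcal G(f^{-1}(\tilde f(u))-u)$. Then $\|w\|_{C^1}\le C\eta$. For small $\eta$, the function $w$ is harmonic in a fixed neighbourhood $N$ of $\Sigma$ on which $u\ge c$. Add $(1-\chi)w$ to $y$, where $\chi\in C_c^\infty(N)$ equals $1$ near $\Sigma$. If $\eta$ is small, (4.1) persists, and the new control satisfies $f(u)\in C_c^\infty(\Omega)$.

For the second modification take $0\le m\in C_c^\infty(2,3)$ with $m\not\equiv0$. Add to $y$ the function

$$\frac{m'(x_2)}{12f'(u(0,x_2))}\,|x_1|^3\chi_0(x_1),$$

where $\chi_0$ is an even cutoff function with small support which equals $1$ near $0$. After multiplying $m$ by a small constant, (4.1) persists and $u$ remains positive where it has been changed.

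Now $p=-f(u)$ is smooth up to $\Sigma$ from either side and even in $x_1$ near $\Sigma$, and $\partial_1p$ jumps by $m'$ across $\Sigma$. Thus $-\Delta p=g-m'\delta_\Sigma$, where $g$ is Lipschitz and $\delta_\Sigma$ is the length measure on $\Sigma$. Put $y_0=y-g$. Then $\Lambda=\Lambda_0$, where

$$\Lambda_s(w)=-\int m'(x_2)\,w(s,x_2)\,dx_2 .$$

Integration by parts gives $\Lambda(w)\le\int m=\Lambda(y)$ for feasible $w$, so $y$ is optimal. The control $u$ is Hölder continuous, and $y\in C^2(\bar\Omega)$.

*Step 2: the meshes.* Start from a quasi-uniform mesh of size comparable to $h$ which, on $Q$, is the equilateral grid of side $h$ with one family of horizontal edges. Fix $\varepsilon=2^{-k}$. Refine the triangles meeting $[0,1]\times[1,4]$ uniformly $k$ times, and restore conformity within a distance $O(h)$. The resulting meshes are quasi-uniform, with constants depending on $\varepsilon$.

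Rotate this mesh counterclockwise about $0$ through the angle $\theta$. Let $j_h(\theta)$ be the discrete optimal value and $y_h^\theta$ the discrete optimal state. We shall show that there is $b=b(\varepsilon)\ge2$ such that

$$j_h(-bh^{1/2})\ge J(u)+c_1h-o(h),\qquad j_h(bh^{1/2})\le J(u)+C_1\varepsilon h+o(h). \tag{4.2}$$

Here $c_1,C_1>0$ do not depend on $\varepsilon$, while the terms $o(h)$ may.

*Step 3: the lower bound.* For $\theta=-bh^{1/2}$, the strip $Z=[-2h,2h]\times[2,3]$ lies in the unrefined grid. For $|s|\le2h$, trace inequalities, (3.2) and Theorems 3.4 and 3.6 give

$$|(\Lambda_s-\Lambda)(y-y^h)|\le Ch\|y-y^h\|_{H^2}=o(h),$$

$$|\Lambda_s(y^h-y_h)|\le C\|y^h-y_h\|^{1/2}\|y^h-y_h\|_{H^1}^{1/2}=o(h).$$

Also $\partial_2y=1+O(h^2)$ on $Z$. Averaging over $s$, we obtain

$$J_h(u_h)-J(u)=\mathcal E(y^h)+M+o(h),\qquad M=\frac1{4h}\int_Zm\,(1-\partial_2y_h). \tag{4.3}$$

The integrand of $M$ is nonnegative.

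Fix a nondegenerate compact interval on which $m>0$. Consider the vertices with $|x_1|\le h$ and with $x_2$ in this interval. There are at least $c/h$ of them. Let $\varphi_i$ be their nodal basis functions.

The jump of $\nabla y_h$ across an edge is normal to that edge, and all unit edge normals in this part of the grid satisfy $|n_2|\ge\frac13$. The jump is therefore at most three times the sum of the two adjacent values of $1-\partial_2y_h$. Elementwise integration by parts gives

$$(u_h,\varphi_i)=(\nabla y_h,\nabla\varphi_i)\le Ch^{-1}\int_{\operatorname{supp}\varphi_i}(1-\partial_2y_h).$$

Summing, we get $(u_h,\sum_i\varphi_i)\le CM$. On the other hand $u\ge c$ on $Z$, so (1.4) implies

$$\Big(u_h,\sum_i\varphi_i\Big)\ge ch-\int_Z|u-u_h|\ge ch-C\big(h\,\mathcal E(y^h)\big)^{1/2}.$$

The constants in these two inequalities do not depend on $\varepsilon$. Hence $\mathcal E(y^h)+M\ge c_1h$, and (4.3) gives the first part of (4.2).

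*Step 4: the upper bound.* Let $\theta=bh^{1/2}$ and $e=y-R_hy$. By (3.1), $\|\nabla e\|_{L^\infty}\le C_\varepsilon h$, with $C_\varepsilon$ independent of $\theta$. If $b$ is large enough, (4.1) gives $|\nabla R_hy|\le1$ outside

$$Z_b=\{|x_1|\le\tfrac b2h^{1/2},\ \tfrac32\le x_2\le\tfrac72\}.$$

For $x\in Z_b$ and $\rho=h^{1/2}$, the ball $B=B_\rho(x)$ lies in the uniform grid of side $\varepsilon h$. The interior estimate of Schatz and Wahlbin [17] states that

$$|\nabla e(x)|\le C\big(\|\nabla(y-I_hy)\|_{L^\infty(B)}+\rho^{-1}\|y-I_hy\|_{L^\infty(B)}+\rho^{-3/2}\|e\|_{L^4(B)}\big).$$

Its constant depends only on the shape of the grid in $B$, and thus not on $\varepsilon$. With (3.2) we obtain $\|\nabla R_hy\|_{L^\infty}\le1+C\varepsilon h+o(h)$.

For (3.4), the second part of (4.2) now follows from (3.5) with $w=u$. For (3.7) take $w=Q_hu$ and use Jensen's inequality. The change in the discrete state is $o(h)$ in $W^{1,\infty}$, by the Hölder continuity of $u$, (3.1), and (3.9) with $s$ large.

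*Step 5: conclusion.* Fix $\varepsilon$ with $C_1\varepsilon\le c_1/4$. The first part of (4.2) proves the assertion about the optimal value.

Rotating the mesh is equivalent to rotating $y_0$ in the opposite direction on a fixed mesh. Since $y_0\in H^1$, the value $j_h(\theta)$ is a minimum of uniformly Lipschitz $C^1$ functions of $\theta$. So $j_h$ is Lipschitz, and wherever it is differentiable,

$$j_h'(\theta)=-(y_h^\theta,\partial_\vartheta y_0),\qquad\partial_\vartheta=x_1\partial_2-x_2\partial_1 .$$

All rotations of $y$ are feasible, so optimality gives $(y,\partial_\vartheta y_0)=0$. Therefore $|j_h'(\theta)|\le C\|y-y_h^\theta\|$. By (4.2), for small $h$,

$$\frac{c_1}2h\le\int_{-bh^{1/2}}^{bh^{1/2}}|j_h'(\theta)|\,d\theta\le Cbh^{1/2}\sup_{|\theta|\le bh^{1/2}}\|y-y_h^\theta\| .$$

Hence for each small $h$ one of the rotated meshes satisfies $\|y-y_h^\theta\|\ge ch^{1/2}$. ∎
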